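# Instantaneously Exciting Trajectories for Adaptive Hessian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensory agent follows a smooth periodic trajectory in $\mathbb R^m$ and measures an unknown quadratic field. We ask whether the Wronskian of its $n$-dimensional regressor can be nonzero at every instant, which is equivalent to the best possible order of excitation on short windows. For $m\ge3$, every trajectory acquires this property after a correction that is arbitrarily small together with its first $n-3$ derivatives. The order $n-3$ is sharp. This holds for polynomial fields of any fixed degree $d\ge2$, both for the raw regressor and for the steady state of the washout-filtered regressor used in extremum localization. For quadratic fields in the plane, the raw regressor never has the property. The filtered regressor acquires it after a $C^1$-small correction, but never has it on a strictly convex loop.

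## I. Introduction

An agent that measures a quadratic signal field along its path can recover the Hessian and the source location by linear regression. In [1], Demircioglu, Fadakar and Fidan design such a scheme from a washout filter and a gradient law. It converges exponentially under the persistent excitation (PE) condition of [2].

The PE condition concerns windows of one fixed length. We ask whether a closed path can determine the field at *every instant*, from as few derivatives of the signal as the number of unknowns allows. This means that the Wronskian of the regressor never vanishes, which is uniform observability in the sense of [3]. We call such a trajectory *instantaneously exciting* (IE). A generic choice of path does not ensure it, because a sign change of the Wronskian survives small perturbations.

For planar quadratic fields and unfiltered data, the obstruction is classical. The Wronskian vanishes at sextactic points, where a conic has six-point contact with the path, and Mukhopadhyaya proved that every oval has at least six of them. In [4], his results are reproved and extended to simple closed curves. In [5], Arnold obtains ten analogous points for cubics on curves close to a cubic oval; see also [6].

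For *affine* fields in $\mathbb R^3$, IE means nonvanishing torsion. In [7], even curves of constant torsion are shown to be $C^1$-dense among immersed curves. In [8], nondegenerate perturbations of circles in higher dimensions are studied. We know of no corresponding result for quadrics, or for hypersurfaces of higher degree, in dimension $m\ge3$.

This paper makes two contributions.

1. For $m\ge3$ and every degree $d\ge2$, we prove that IE trajectories are $C^r$-dense among smooth periodic trajectories exactly when $r\le n-3$, where $n$ is the dimension of the regressor.
2. For planar quadratic fields, we show that the filter of [1], introduced there to avoid differentiation, removes the classical obstruction. We find the exact order of density in this case too.

For quadratic fields, the orders $r$ for which density holds are as follows.

| Dimension | Raw regressor | Filtered regressor (steady state) |
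|---|---|---|
| $m=2$ | no IE trajectory exists | $r\le1$ |
| $m=3$ | $r\le7$ | $r\le6$ |
| any $m\ge3$ | $r\le m(m+3)/2-2$ | $r\le m(m+3)/2-3$ |

The use of fast oscillations comes from convex integration [9]. The standard ampleness hypothesis fails here, since a positive Wronskian confines the top derivative to a half-space. We therefore oscillate one derivative lower, in a way that rotates the osculating hypersurface within a pencil.

Section II states the problem and Section III constructs the correction. Section IV proves the main theorems. Section V gives two examples, and Section VI concludes.

## II. The Instantaneous Excitation Problem

The field in [1] is
$$F(y)=c_1-\tfrac12(y-x)^TH(y-x),$$
with $H$ positive definite, so its coefficients determine both $H$ and the extremum $x$. More generally, let $V_d$ be the space of real polynomials on $\mathbb R^m$ of degree at most $d$, and let $N_d=\binom{m+d}{d}$. Fix $d\ge2$ and write $V=V_d$, $N=N_d$. Let $\Psi(y)\in\mathbb R^{N-1}$ list the nonconstant monomials.

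A *trajectory* is a smooth $2\pi$-periodic map $y:\mathbb R\to\mathbb R^m$. We consider two regressors.

- The *raw regressor* is $\psi=(1,\Psi(y))$, of dimension $n=N$.
- The *filtered regressor*, of dimension $n=N-1$, is defined for any fixed $a>0$ by
$$\phi=\Psi(y)-\mu,\qquad \mu(t)=a\int_0^\infty e^{-a\tau}\Psi(y(t-\tau))\,d\tau. \tag{1}$$

For $d=2$, and up to scaling of its entries, (1) is the periodic steady state of the regressor $\frac{s}{s+a}\Psi$ of [1]. Let $\varphi$ denote either regressor, and put
$$W(t)=\det[\varphi,\dot\varphi,\dots,\varphi^{(n-1)}],\qquad \alpha(T)=\min_t\lambda_{\min}\int_t^{t+T}\varphi\varphi^T\,d\tau .$$
The trajectory is **IE** if $W$ has no zero. The number $\alpha(T)$ is the best lower constant in the PE condition with window $T$.

Let $\nu$ be the supremum of the orders of the zeros of $\theta^T\varphi$ over all $\theta\ne0$. By linear algebra, $\nu\ge n-1$, with equality exactly for IE trajectories.

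**Lemma 1.** *If $\nu<\infty$, then $\alpha(T)\asymp T^{2\nu+1}$ as $T\to0$. Every IE trajectory has $\alpha(T)\asymp T^{2n-1}$, and every other trajectory has $\alpha(T)=O(T^{2n+1})$.*

*Proof:* A zero of order at least $k$ gives $\alpha(T)=O(T^{2k+1})$. Suppose $\nu<\infty$, and let $f=\theta^T\varphi$ with $\|\theta\|=1$. By compactness, $\sum_{j\le\nu}|f^{(j)}(t)|$ has a positive lower bound independent of $\theta$ and $t$. For $T\le 1$, the degree-$\nu$ Taylor polynomial of $u\mapsto f(t+Tu)$ therefore has $L^2[0,1]$ norm at least $cT^\nu$. The remainder is $O(T^{\nu+1})$, which gives the lower bound. ∎

*Remark 1.* Suppose the raw measurements on $[t,t+T]$ carry noise bounded by $\eta$. Least squares recovers the coefficients with error at most $\eta\sqrt{T/\alpha(T)}=O(\eta T^{-\nu})$. On the worst window, no estimator using only these data has a better order over $V$. Indeed, if $P\circ y$ has a zero of order $\nu$, adding $c\eta T^{-\nu}P$ to the field changes the nearby data by at most $\eta$.

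**Problem 1.** For each regressor, decide whether IE trajectories exist, and find all $r$ such that every trajectory can be made IE by an arbitrarily $C^r$-small correction.

## III. The Proposed Trajectory Correction Scheme

For $P=c+\theta^T\Psi\in V$, write $\mu(P)=c+\theta^T\mu$. Since $\dot\phi=\dot\Psi-a\phi$, column operations show that the filtered Wronskian equals
$$\det[(1,\mu),\psi,\dot\psi,\dots,\psi^{(n-1)}].$$
In both cases, then, $W(t)$ is the determinant of $N$ linear functionals on $V$. These are
$$P\mapsto (P\circ y)^{(j)}(t),\qquad 0\le j\le n-1, \tag{2}$$
preceded by $\mu$ in the filtered case. Let $K_k$ be the common kernel of the functionals (2) with $j<k$, and of $\mu$ when it is present. Thus $W=0$ if and only if $K_n\neq0$.

Let $\xi=(y,\dot y,\dots,y^{(n-3)})$, with $\mu$ appended in the filtered case, and let $v=y^{(n-2)}$. Regard these as independent variables. Expansion along the last column gives
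$$W=A(\xi,v)^T\dot v+b(\xi,v), \tag{3}$$
with $A$ and $b$ polynomial. Here $A=\nabla P^*(y)$, where the coefficients of $P^*$ are the cofactors of that column. Hence $A\ne0$ exactly when $K_{n-1}$ is one-dimensional and its generator has nonzero gradient at $y$.

Call $\xi$ *good* if $\dim K_{n-2}=2$ and $P\mapsto\nabla P(y)$ is injective on $K_{n-2}$. These are maximal-rank conditions, so the remaining values of $\xi$ form an algebraic set $\Sigma$.

The next lemma uses standard facts on the dimension and stratification of semialgebraic sets [10]. Differentiating a linear relation, as in its third step, is a classical Terracini-type argument.

**Lemma 2.** *If $m\ge3$, then $\{A=0\}$ has codimension at least two, and $\Sigma$ has codimension at least one.*

*Proof:* The space $V$ is translation invariant, so we may fix the current position at $0$. Represent the derivatives of the trajectory by
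$$\gamma(t)=\gamma_1t+\dots+\gamma_Nt^N,\qquad \gamma\in J=\mathbb R^{mN}.$$
The *order* of $P$ is the order of vanishing of $P\circ\gamma$ at $0$. For $1\le e\le d$, consider two conditions on $\gamma$:

- $(\mathrm i_e)$ Each of $0,1,\dots,N_e-2$ is the order of an element of $V_e$. Equivalently, the first $N_e-1$ Taylor coefficients are independent functionals on $V_e$.
- $(\mathrm{ii}_e)$ No nonzero element of $V_e$ has order greater than $N_e$.

Let $U_e$ be the open set on which these conditions hold in all degrees $1,\dots,e$. We first prove by induction that its complement has codimension at least two.

For $e=1$, the conditions say that $\gamma_1,\dots,\gamma_{m-1}$ are independent and that $\gamma_1,\dots,\gamma_{m+1}$ span $\mathbb R^m$. Each fails in codimension two. Since $m\ge3$, every $\gamma\in U_1$ admits linear forms $l_1,l_2$ of orders $1$ and $2$.

*Step 1: a surjectivity property.* Let $e\ge2$, $\gamma\in U_{e-1}$ and $M=N_{e-1}$. Let $S_e\subset V_e$ consist of the polynomials without constant or linear terms. For nonconstant $P\in V_e$ and $k\le N+1$, consider
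$$(Q,h)\longmapsto Q\circ\gamma+\nabla P(\gamma)^Th \pmod{t^k},\qquad Q\in V_e,\ h\in J. \tag{4}$$
This is the derivative of $(P,\gamma)\mapsto P\circ\gamma \pmod{t^k}$.

Multiplying elements of $V_{e-1}$ of orders $1,\dots,M-2$ by $l_1$ and $l_2$ gives elements of $S_e$ of every order from $2$ to $M$. Also, some $\partial_iP$ is nonzero, and its order is at most $M$ by $(\mathrm{ii}_{e-1})$. Taking $h$ to be $t^j$ times the $i$th unit vector gives every order from $M+1$ to $N$.

By triangularity, the image of $S_e\times J$ under (4) contains $t^2,\dots,t^{k-1}$. Adding $Q=1$ and $Q=l_1$ shows that (4) is onto.

*Step 2: condition $(\mathrm{ii}_e)$.* By Step 1, the pairs $(P,\gamma)\in(V_e\setminus0)\times U_{e-1}$ for which $P$ has order at least $N_e+1$ form a manifold of dimension $\dim J-1$, or an empty set. The fibers of its projection to $J$ are invariant under scaling of $P$. The image therefore has codimension at least two.

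*Step 3: condition $(\mathrm i_e)$.* Suppose this condition fails on a subset of $U_{e-1}$ of codimension at most one. That subset contains a submanifold $Z$ of codimension at most one on which the first $N_e-1$ Taylor functionals have constant rank. Locally on $Z$, choose a smoothly varying nonzero functional $\ell_\gamma$ on polynomials modulo $t^{N_e-1}$ such that
$$\ell_\gamma(Q\circ\gamma)=0\quad\text{for all }Q\in V_e. \tag{5}$$

Fix $\gamma\in Z$. The elements of $V_e$ of order at least $N_e-1$ form a space of dimension at least two. For each such $P$, differentiating (5) with $Q=P$ gives
$$\ell_\gamma(\nabla P(\gamma)^Th)=0\quad\text{for all }h\in T_\gamma Z.$$
The annihilator of $T_\gamma Z$ has dimension at most one, so some nonzero such $P$ satisfies this equation for all $h\in J$. Then $\ell_\gamma$ annihilates the image of (4) with $k=N_e-1$, contrary to Step 1. This completes the induction.

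*Step 4: conclusion.* We may now work over $U_d$. For $2\le k\le N$, Step 1 shows that the pairs $(P,\gamma)$ with $P\in S_d\setminus0$ of order at least $k$ have dimension at most
$$\dim J+(N-m-1)-(k-2).$$
In the filtered case we adjoin $\mu$, which the equation $\mu(P)=0$ restricts to a hyperplane. Now project out $P$ and use scaling as in Step 2. In both cases, the set on which $K_k$ contains a nonzero polynomial with zero gradient at the current position has codimension at least $m+k-n$. This number is $m-1\ge2$ for $k=n-1$, and $m-2\ge1$ for $k=n-2$.

It remains to show that $\dim K_{n-1}=1$ outside codimension two, since this also forces $\dim K_{n-2}=2$. In the raw case it is condition $(\mathrm i_d)$. In the filtered case, $(\mathrm i_d)$ shows that the polynomials of order at least $n-1=N-2$ form a plane. This plane contains no nonzero constant, so the values of $\mu$ that annihilate it have codimension two. ∎

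A trajectory may still cross $\Sigma$. The next lemma makes the Wronskian positive at the crossings.

**Lemma 3.** *Let $m\ge3$. Each of the following classes of trajectories is $C^{n-2}$-dense.*

*(a) Those for which $A$ never vanishes, $W$ is positive at some time, and $W(t)>0$ whenever $\xi(t)\in\Sigma$.*

*(b) Those for which $W$ takes both signs.*

*Proof:* By slightly moving $N$ points of the given trajectory, we may assume that no nonzero element of $V$ vanishes identically on it.

For each $t$, the derivative of $y\mapsto(\xi(t),v(t))$ is onto. Indeed, the derivatives of a variation $h$ at $t$ can be prescribed freely. To treat $\mu$, let $P=\theta^T\Psi$ with $\theta\ne0$, and take $h=\chi_0\nabla P(y)$. Here $\chi_0$ is smooth and periodic, vanishes to infinite order at $t$, and is positive elsewhere on the circle. This variation fixes all derivatives at $t$ and changes $\theta^T\mu(t)$ at the rate
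$$a\int_0^\infty e^{-a\tau}\chi_0(t-\tau)\,\|\nabla P(y(t-\tau))\|^2\,d\tau>0.$$
Such variations therefore move $\mu(t)$ in every direction. By compactness, finitely many variations give surjectivity for all $t$.

Apply parametric transversality [11] to the strata of the sets in Lemma 2. After an arbitrarily small smooth perturbation, $A$ never vanishes, and $\xi$ meets $\Sigma$ only transversally, at points where $\Sigma$ is a smooth hypersurface. Hence there are a finite nonempty set $\mathcal T$ of times on the circle and $c>0$ such that
$$\operatorname{dist}(\xi(t),\Sigma)\ge c\operatorname{dist}(t,\mathcal T). \tag{6}$$
If there are no crossings, any single time serves as $\mathcal T$.

For each $t_j\in\mathcal T$, choose $k_j\in\mathbb R^m$ with $W(t_j)+A(t_j)^Tk_j=1$. Add to $y$ the periodic extensions of
$$k_j\frac{(t-t_j)^{n-1}}{(n-1)!}\,\chi\!\left(\frac{t-t_j}{\delta}\right), \tag{7}$$
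where $\chi$ is a smooth cutoff equal to $1$ on $[-1,1]$. This changes $\xi$ by $O(\delta^2)$ and $v$ by $O(\delta)$, so $A$ stays nonzero for small $\delta$. On $|t-t_j|\le\delta$, it changes $\dot v$ by $k_j$, and (3) gives $W=1+O(\delta)$. At all other times, (6) keeps $\xi$ outside $\Sigma$. This proves (a).

For (b), apply (7) at two distinct times, with target values $1$ and $-1$. ∎

We now construct the correction for a trajectory $y$ as in Lemma 3(a). The compact set $\{W\le0\}$ is a proper subset of the circle and consists of good times. Cover it by the interiors of finitely many disjoint closed arcs of good times. Then $W>0$ at the endpoints and outside the arcs.

On one such arc $[t_-,t_+]$, choose a smoothly varying basis $P_1,P_2$ of $K_{n-2}$. Let $G(t)$ be the $2\times m$ matrix with rows $\nabla P_i(y(t))^T$, which has rank two. Let $w(t)\in\mathbb R^2\cong\mathbb C$ be the pair of values on $P_1,P_2$ of the functional (2) with $j=n-2$. Since $\dim K_{n-1}=1$, we have $w\ne0$.

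Complete $P_1,P_2$ to a basis of $V$. The first $N-2$ functionals vanish on $P_1,P_2$, so the determinant defining $W$ is block triangular. In its last $2\times2$ block, replacing $v$ by $v+u$ changes the first column from $w$ to $w+Gu$. The second column is $G\dot v$ plus terms free of $\dot v$. Consequently,
$$A(\xi,v+u)^Tu'=\rho(t)\operatorname{Im}\!\big(\overline{(w+Gu)}\,Gu'\big)\qquad\text{for all }u,u'\in\mathbb R^m, \tag{8}$$
with $\rho$ continuous and nonzero. Exchanging $P_1$ and $P_2$ if necessary, we take $\rho>0$.

We rotate $w$ by means of the loop
$$\zeta(\vartheta)=1+3(e^{2i\vartheta}-e^{i\vartheta}).$$
It starts at $1$, has mean value $1$, and turns monotonically around the origin:
$$\operatorname{Im}(\bar\zeta\zeta')=3(4\cos^2\vartheta-10\cos\vartheta+7)\ge3.$$
Define
$$u(t,\vartheta)=G^T(GG^T)^{-1}\big[(\zeta(\vartheta)-1)\,w(t)\big].$$
Then $u(t,0)=0$ and $w+Gu=\zeta w$. By (8),
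$$A(\xi,v+u)^T\partial_\vartheta u\ge3\rho|w|^2>0. \tag{9}$$

Choose a smooth function $\beta$ supported on the arc, positive in its interior, monotone near each endpoint, and with integral $2\pi$. For a positive integer $\omega$, set
$$\vartheta_\omega(t)=\omega\int_{t_-}^t\beta,\qquad u_\omega(t)=u(t,\vartheta_\omega(t)).$$
Do this on every arc, and put $u_\omega=0$ elsewhere. The result is smooth and periodic, with some mean value $\bar u_\omega$. The corrected trajectory is
$$y_\omega=y+p_\omega,\qquad p_\omega^{(n-2)}=u_\omega-\bar u_\omega, \tag{10}$$
where $p_\omega$ is the periodic solution of mean zero.

## IV. Excitation Analysis

### A. Three or More Dimensions

**Theorem 1.** *Let $m\ge3$ and $d\ge2$, and take either regressor. For every trajectory $y$ and every $\varepsilon>0$, there is an IE trajectory $\tilde y$ with $\|\tilde y-y\|_{C^{n-3}}<\varepsilon$. Its coordinates can be chosen to be trigonometric polynomials.*

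*Proof:* We may assume that $y$ is as in Lemma 3(a). Define $y_\omega$ by (10).

On each arc, $u_\omega$ is a combination of $\cos j\vartheta_\omega$ and $\sin j\vartheta_\omega$, $j=1,2$, with fixed smooth coefficients. Integration by parts away from the endpoints, together with boundedness near them, shows that $\int_0^tu_\omega\to0$ uniformly on $[0,2\pi]$. Hence $\bar u_\omega\to0$ and $p_\omega\to0$ in $C^{n-3}$. The filter state converges too, by (1). Thus, uniformly in $t$,
$$\xi_\omega=\xi+o(1),\qquad v_\omega=v+u_\omega+o(1),\qquad \dot v_\omega=\dot v+\dot u_\omega.$$

Outside the arcs, the Wronskian $W_\omega$ converges uniformly to $W$, which has a positive lower bound there. On an arc, (3) gives
$$W_\omega=f(t,\vartheta_\omega)+o(1)+\dot\vartheta_\omega\,\big(g(t,\vartheta_\omega)+o(1)\big), \tag{11}$$
where $g$ is the left side of (9) and
$$f=A(\xi,v+u)^T(\dot v+\partial_tu)+b(\xi,v+u).$$
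The functions $f$ and $g$ are continuous, periodic in $\vartheta$ and independent of $\omega$. Moreover, $\min g>0$ and $f(t,0)=W(t)$.

Suppose that $W_\omega(t_\omega)\le0$ at points of one arc along a sequence $\omega\to\infty$. By (11), the nonnegative numbers $\dot\vartheta_\omega(t_\omega)=\omega\beta(t_\omega)$ are bounded. A subsequence of $t_\omega$ therefore tends to an endpoint. If it is $t_-$, monotonicity of $\beta$ gives
$$0\le\vartheta_\omega(t_\omega)\le(t_\omega-t_-)\,\dot\vartheta_\omega(t_\omega)\to0.$$
If it is $t_+$, the same argument gives $2\pi\omega-\vartheta_\omega(t_\omega)\to0$. In either case (11) yields $\liminf W_\omega(t_\omega)\ge W(t_\pm)>0$, a contradiction.

So $y_\omega$ is IE for large $\omega$. The IE property is open in $C^{n-1}$, so a sufficiently long truncation of the Fourier series of $y_\omega$ is also IE. ∎

Controlling one more derivative reverses the conclusion.

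**Theorem 2.** *Let $m\ge3$ and $d\ge2$, and take either regressor. The IE trajectories are nowhere dense in the $C^{n-2}$ topology. Consequently, they are $C^r$-dense if and only if $r\le n-3$.*

*Proof:* A trajectory on which $W$ takes both signs is not IE. By Lemma 3(b), it suffices to show that such trajectories form a $C^{n-2}$-open set.

Suppose $W(t_0)\ne0$. Let $B$ be the inverse of the Wronskian matrix at $t_0$, and put $f=B\varphi$. Let $D_0,D_1,D_2$ be the Wronskians of
$$(f_1,\dots,f_{n-2}),\qquad (f_1,\dots,f_{n-2},f_{n-1}),\qquad (f_1,\dots,f_{n-2},f_n),$$
respectively. Jacobi's identity for Wronskians reads
$$\frac{d}{dt}\frac{D_2}{D_1}=\frac{D_0}{D_1^2}\,(\det B)\,W. \tag{12}$$
At $t_0$ we have $D_0=D_1=(\det B)W=1$. Fix a closed interval around $t_0$ on which all three are positive. The ratio $D_2/D_1$ has a positive increment over this interval.

Keep $B$ fixed and perturb the trajectory. The $D_i$ involve derivatives of $\varphi$ only up to order $n-2$, so they depend continuously on $y\in C^{n-2}$. For a small perturbation, $D_0$, $D_1$ and the increment remain positive. By (12), the new Wronskian has the sign of $W(t_0)$ somewhere in the interval. Applying this at one time of each sign proves openness. ∎

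### B. Quadratic Fields in the Plane

Let $m=d=2$. The first assertion below is the classical sextactic obstruction [4], [6]. We include its proof to fix notation and to cover arbitrary trajectories.

**Theorem 3.** *For the raw regressor, no trajectory is IE. Every trajectory has $\alpha(T)=O(T^{13})$, and some have $\alpha(T)\asymp T^{13}$.*

*Proof:* Here $n=6$. If $\dot y$ and $\ddot y$ are dependent at some time, a nonconstant affine function $l$ vanishes along $y$ to order at least three there. Then $l^2$ vanishes to order at least six.

Otherwise, use affine arclength $\tau$, in which $y'''=-\kappa y'$ with $\kappa$ periodic. At a given time $t$, put $\tau=0$ and take affine coordinates $(z_1,z_2)$ with origin $y(t)$ and axes $y',y''$. With $\kappa$ and $\kappa'$ evaluated at that point,
$$z_1=\tau-\frac{\kappa\tau^3}{6}-\frac{\kappa'\tau^4}{24}+O(\tau^5),\qquad z_2=\frac{\tau^2}{2}-\frac{\kappa\tau^4}{24}-\frac{\kappa'\tau^5}{60}+O(\tau^6).$$
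The equation $P_t$ of the osculating conic therefore satisfies
$$P_t:=z_1^2+\kappa z_2^2-2z_2=-\frac{\kappa'\tau^5}{20}+O(\tau^6) \tag{13}$$
along the curve. Since $\kappa$ has a critical point, $\nu\ge6$ again.

For attainment, take $y=\sqrt{1+\delta\cos3t}\,(\cos t,\sin t)$. As $\delta\to0$, the basis
$$1,\quad y_1,\quad y_2,\quad y_1^2-y_2^2,\quad 2y_1y_2,\quad (\|y\|^2-1)/\delta$$
converges in $C^6$ to $1,\cos t,\sin t,\cos2t,\sin2t,\cos3t$. A nonzero trigonometric polynomial of degree at most three has no zero of order seven. The matrix of derivatives of orders $0,\dots,6$ thus has full rank at every time, in the limit and hence for small $\delta>0$. So $\nu=6$, and Lemma 1 applies. ∎

The filter retains a weighted average of past measurements, and this changes the answer. A *strictly convex loop* means a simple closed trajectory with nonvanishing velocity and curvature.

**Theorem 4.** *For the filtered regressor with any $a>0$, IE trajectories are $C^1$-dense. No strictly convex loop is IE, so they are not $C^2$-dense.*

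*Proof:* Here $n=5$. Thus $W(t)=0$ exactly when some nonzero quadratic $P$ vanishes along $y$ to order at least five at $t$ and satisfies
$$\int_0^\infty e^{-a\tau}P(y(t-\tau))\,d\tau=0. \tag{14}$$

For density, we may assume that $\dot y$ never vanishes, since closed plane immersions are $C^1$-dense. Let $\mathbf n$ be the unit normal. For positive integers $\omega$, put
$$y_\omega=y+\omega^{-3/2}\cos(\omega t)\,\mathbf n,$$
so that $y_\omega\to y$ in $C^1$. Suppose that along a sequence $\omega\to\infty$ the Wronskian vanishes at a time $t_\omega$, with a corresponding quadratic $P_\omega$ of unit norm. Write
$$P_\omega(y_\omega)=f_0+\omega^{-3/2}f_1\cos\omega t+\omega^{-3}f_2\cos^2\omega t,$$
where $f_0=P_\omega(y)$ and $f_1=\nabla P_\omega(y)^T\mathbf n$. Each derivative of each $f_i$ is bounded uniformly in $\omega$.

The vanishing of the third and fourth derivatives at $t_\omega$ gives
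$$\begin{bmatrix}\sin\omega t_\omega&-3\cos\omega t_\omega\\ \cos\omega t_\omega&4\sin\omega t_\omega\end{bmatrix}\begin{bmatrix}\omega f_1\\ \dot f_1\end{bmatrix}=O(\omega^{-1/2}).$$
The determinant is at least $3$, so $\omega f_1$ and $\dot f_1$ tend to zero at $t_\omega$. The vanishing of the derivatives of orders $0,1,2$ then gives $f_0,\dot f_0,\ddot f_0\to0$ there.

Pass to a subsequence with $t_\omega\to t_*$ and $P_\omega\to P\ne0$. At $y(t_*)$, these five limits say that $P=0$, $\nabla P=0$ and $\nabla^2P\,\dot y=0$. So $P$ is a nonzero multiple of the squared equation of the tangent line. The limit of (14) forces $y$ to lie on that line, which is impossible for a closed immersion. Hence $y_\omega$ is IE for large $\omega$.

Now let $y$ be a strictly convex loop. We use the following theorem of Mukhopadhyaya, proved in [4, §4]: the whole loop lies inside or on one of its osculating conics, and outside or on another. Here the inside of a conic is the disc that it bounds in the projective plane.

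The polynomial $P_t$ in (13) is negative inside its conic and positive outside. The integral (14) with $P=P_t$ is therefore nonpositive at one time and nonnegative at another. It is continuous in $t$, so it vanishes somewhere, and $W$ vanishes there. Finally, strictly convex loops form a nonempty $C^2$-open set. ∎

## V. Examples

Both examples are worked analytically, for quadratic fields and the raw regressor.

*Scenario 1: the test trajectory of [1].* Let $y=(\sin4t+\sin5t,\ \sin2t+\sin3t)$ and $x=(1,2)$. The form $l=5y_1-9y_2$ satisfies $l(y(t))=-105t^3+O(t^5)$. The fields $F$ and $F-\epsilon l^2$ thus produce measurements that differ by $O(\epsilon T^6)$ on $[0,T]$. Since $l(x)=-13\neq0$, their maximizers differ by an amount of order $\epsilon$ for small $\epsilon$. The loss in Theorem 3 therefore affects the source location itself.

*Scenario 2: an explicit IE family in $\mathbb R^3$.* Put
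$$q=\cosh\epsilon-\cos t,\qquad h_1=\frac{\sin t}{q},\qquad h_2=\cos4t-\frac{\lambda}{q},\qquad R=\sqrt{1+\delta h_1},$$
$$y=\big(R\cos t,\ R\sin t,\ R^2(\cos2t+\sin2t)+\delta h_2\big).$$
We check, independently of Theorem 1, that $y$ is IE when $\lambda,\epsilon,\delta>0$ are chosen sufficiently small in that order.

Along $y$, the quadratics $(y_1^2+y_2^2-1)/\delta$ and $(y_3-y_1^2+y_2^2-2y_1y_2)/\delta$ equal $h_1$ and $h_2$. Complete them to a basis with
$$1,\quad y_1,\quad y_2,\quad y_1^2-y_2^2,\quad y_1y_2,\quad y_1y_3,\quad y_2y_3,\quad y_3^2.$$
As $\delta\to0$, this basis converges smoothly to a basis of the functions
$$f=f_0+b_1\sin4t+b_2h_1+b_3h_2,$$
where $f_0$ is a trigonometric polynomial of degree at most three. It suffices to exclude a zero of order ten for a nontrivial such combination.

If $f$ has such a zero at $t_0$, then $qf$, of degree at most five, equals $c(1-\cos(t-t_0))^5$. Comparing coefficients of $\cos5t$ gives $b_3=c\cos(5t_0)/8$. Taking real parts at the root $t=i\epsilon$ of $q$ then gives
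$$c\Big[\operatorname{Re}\big(1-\cos(i\epsilon-t_0)\big)^5+\frac\lambda8\cos5t_0\Big]=0.$$
At $\epsilon=0$, the bracket is positive for all $t_0$ if $\lambda>0$ is small. It remains positive for small $\epsilon$, so $c=b_3=0$. Evaluation at $i\epsilon$ now gives $b_2=0$, and then $b_1=0$ and $f_0=0$.

## VI. Conclusion

For polynomial fields of degree at least two in three or more dimensions, every smooth periodic trajectory can be made instantaneously exciting by a $C^{n-3}$-small correction, and this order is sharp. For planar quadratic fields, the raw regressor is always obstructed, while the steady-state filtered regressor admits corrections of sharp order $C^1$.

These results concern orders as the window length tends to zero. We have not bounded the constants in Lemma 1 or the derivatives of the correction above order $n-3$. Optimizing the excitation level under actuator limits, and allowing the extremum to drift, are natural next steps.
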